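# Bose–Einstein Condensation in the Large Deviations Regime without Product Form: A Sharp Threshold for Uniformly Routed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open Jackson network of $M$ unequal queues, conditioned to hold at least $UM$ customers, can undergo Bose–Einstein condensation (BEC) at its slowest server. We ask whether this persists when the product form is lost. The networks considered have Poisson input and uniform rerouting. Each server is driven by a finite-state Markovian clock that keeps running when the queue is empty, and the server speeds obey the density-of-states condition for BEC. We find an explicit critical value $\sigma_c$ for the spread $\sigma$ of the speeds, and describe the conditioned network as $M\to\infty$ at every sufficiently large fixed $U$. For $\sigma>\sigma_c$, the slowest server holds all but $U_*M$ customers, with $U_*$ independent of $U$, and the large deviations exponent is asymptotically linear in $U$. For $\sigma<\sigma_c$, every queue has length $O(\ln M)$. Phase-type renewal clocks with decreasing hazard rate have $\sigma_c=0$. Those with increasing, non-constant hazard rate have $\sigma_c>0$, so regular service can destroy the condensate.

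## 1. Introduction

A system whose typical behavior has no phase transition may acquire one when it is conditioned on a rare event. Merhav and Kafri [1] pointed this out for independent geometric random variables, such as the queue lengths of an open Jackson network. If few servers are nearly as slow as the slowest, then a sufficiently large overload is carried by the slowest server alone, and the rate function becomes linear. Their criterion involves only the mean rates. One would like to know whether it describes congestion in networks, or only the exactly solvable case of exponential service.

Condensation at a slow site is well understood for conditioned product measures [2–5]. The same framework underlies the study of condensate fluctuations [6] and of condensation under several constraints [7–9]. Hirschberg, Mukamel and Schütz [10] found, by mean-field calculations and simulations, that memory can change condensation in a closed zero-range process.

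For queueing networks without product form, the closest results concern a fixed number of queues. A single bottleneck determines the overflow exponent of queues in series [11]. Miyazawa [12] and Puhalskii [13] studied stationary tails under general routing. Such results do not decide whether BEC occurs. When the population is proportional to the number of queues, the normal fluid contributes at the same exponential order as the condensate.

This paper answers the question, at high density, for uniformly routed networks with Markovian clocks. The density-of-states condition turns out to be insufficient. A second condition, which is automatic for exponential service, compares a jam at one site with a jam shared by a positive fraction of the sites.

Exponential test functions built from hitting probabilities are familiar for Jackson networks [14–16], and Miyazawa [12] developed exponential martingales for general service. We use both ideas, together with the standard device of second-class particles. The main new tool is an approximate factorization of the unknown stationary law. It separates a small set of sites from all the others, at a cost exponential only in the size of that set, even on events whose probability is exponentially small in $M$.

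Section 2 states the result. Section 3 derives bounds accurate to a factor $e^{CM}$, and Section 4 proves the finer factorization. Section 5 treats the two phases, and Section 6 gives applications. One estimate is deferred to the Appendix.

## 2. The Model and the Results

A *clock* is a finite-state Markov chain, some of whose transitions are called *rings*. Its generator $D_0+D_1$ is irreducible, and $D_1\ge0$ contains the rates of the rings. A ring may leave the state unchanged. The mean ring rate is normalized to one. Examples are Poisson processes, Markov-modulated Poisson processes and renewal processes with phase-type intervals.

Fix $\lambda,q\in(0,1)$ and $\sigma\ge0$. Each of the sites $1,\dots,M$ receives particles from outside as an independent Poisson process of rate $q\lambda$. Site $i$ has an independent copy of the clock, running at speed
$$\mu_i=1+\sigma\xi_i,\qquad 0=\xi_1\le\xi_2\le\dots\le\xi_M\le1 .$$
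When the clock of an occupied site rings, one particle leaves that site. It exits the system with probability $q$, and otherwise moves to a uniformly chosen site. A ring at an empty site is *wasted*. The mean flow through each site is $\lambda<\mu_i$.

The $\xi_i$ may depend on $M$. We assume that their empirical distribution converges, and that for some $\chi,c_*>0$,
$$\xi_i\ge c_*\left(\frac{i-1}{M}\right)^{1/(1+\chi)}\quad\text{for all } i .\tag{1}$$
This is a finite-size form of the condition of [1] that the density of states vanish like $\xi^\chi$. Let $\bar\xi(a)$, $0<a\le1$, be the limit of the average of the first $\lceil aM\rceil$ values $\xi_i$. The convergence is uniform away from $a=0$.

Probabilities refer to the steady state. Write $n_i$ for the occupation of site $i$, $N_B=\sum_{i\in B}n_i$, and $N$ for the total population. Put
$$Q(x)=\Pr\{N\ge x\},\qquad J_M(U)=-\frac1M\ln Q(UM).$$

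For $0\le u<1$, let $-\beta(u)$ be the Perron eigenvalue of $D_0+(1-u)D_1$, and let $m(u)=\beta(u)/u$. A Poisson clock has $m\equiv1$. Let $\kappa_0$ be the positive root of
$$\lambda(e^{\theta}-1)=\beta(1-e^{-\theta}),$$
and set $u_0=1-e^{-\kappa_0}$. Thus $\kappa_0$ is the cost per particle of a jam at an isolated copy of site 1. Finally, define
$$\varepsilon(a)=\frac{q}{q+(1-q)a},\qquad
\sigma_c=\sup_{0<a\le1}\ \frac1{\bar\xi(a)}\left[\frac{m(u_0)}{m(\varepsilon(a)u_0)}-1\right]^+ .\tag{2}$$
The bracket is $O(a)$, so (1) gives $\sigma_c<\infty$.

**Theorem.** *In the model above, let $\sigma\ne\sigma_c$. There are constants $U_*\ge1$ and $C$ such that the following holds for every fixed $U\ge U_*$, as $M\to\infty$.*

*(a) Let $\sigma>\sigma_c$. Given $N\ge UM$, with probability tending to one,*
$$n_1\ge N-U_*M,\qquad n_i\le \frac{C\ln M}{\xi_i}=o(M)\quad\text{for all } i\ge2 .$$
*Moreover, $J_M(U)=J_M(U_*)+\kappa_0(U-U_*)+O(M^{-1}\ln M)$.*

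*(b) Let $\sigma<\sigma_c$. Given $N\ge UM$, with probability tending to one,*
$$N_B\le C|B|\left(U+\ln\frac M{|B|}\right)\quad\text{for all non-empty sets } B .$$
*In particular, $\max_i n_i=O(\ln M)$, and any $o(M)$ sites hold $o(M)$ particles. Moreover, there is $\kappa_2<\kappa_0$ such that $J_M(U')-J_M(U)\le\kappa_2(U'-U)+o(1)$ for all fixed $U'>U\ge U_*$.*

Three remarks may help in reading this statement.

1. Formula (2) has a simple interpretation. If a fraction $a$ of the sites is jammed, a served particle escapes from the jam with probability $\varepsilon(a)$. The jam is therefore drained by thinned clocks. Thinning makes a regular clock more random, and hence cheaper to slow down. This gain competes with the cost $\sigma\bar\xi(a)$ of using faster sites.

2. The typical behavior of large mean-field networks is commonly described by independent queues with Poisson input [17]. That picture suggests BEC for every $\sigma>0$. Part (b) shows that it can give the wrong phase for rare events.

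3. We do not treat $\sigma=\sigma_c$ or $U<U_*$, and we do not identify the optimal $U_*$ or the limit of $J_M(U_*)$. The proof uses both the uniform routing and the fact that clocks run at empty sites.

## 3. A Set of Jammed Sites

Constants $c,C>0$ depend only on the model, and not on $M$, $U$ or the parameter $K$ introduced below. We take $M$ large, in a way that may depend on an upper bound for $U$ or $K$.

We construct the process by giving every ring an independent label, which names its destination. An additional external arrival can be given the lowest priority, so that it moves only at otherwise wasted rings. Hence *adding one arrival raises the population at any later time by zero or one.*

Write $w=e^\theta-1$, $u=1-e^{-\theta}$ and
$$h(\varepsilon,\mu,\theta)=\lambda\varepsilon w-\mu\beta(\varepsilon u),\qquad q\le\varepsilon\le1,\quad 1\le\mu\le1+\sigma .$$
The function $\beta$ is smooth, increasing and bounded, with $\beta(0)=0$ and $\beta'(0)=1$. The function $y\mapsto-\beta(1-e^y)$ is the scaled cumulant generating function of the number of rings, so it is convex and increasing. Since $\ln(1-\varepsilon u)$ is convex in $\theta$, so is $h$. Its slope at $\theta=0$ is $\varepsilon(\lambda-\mu)<0$. We may therefore fix $\theta_0,\eta_0\in(0,1)$ such that, for all $\varepsilon$ and $\mu$,
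$$h(\varepsilon,\mu,\theta_0)\le-\eta_0,\qquad h(\varepsilon,\mu,2\theta_0)\le0 .\tag{3}$$
The definition of $\kappa_0$ gives
$$h(\varepsilon,\mu,\kappa_0)=\varepsilon u_0\,[\,m(u_0)-\mu\, m(\varepsilon u_0)\,].\tag{4}$$

Let $\phi_u$ be the positive right eigenvector belonging to $-\beta(u)$, with smallest entry one. It is bounded and Lipschitz in $u$ on compact subsets of $[0,1)$. Let $\omega_i$ be the state of clock $i$.

Given $\theta_i>0$, put $w_i=e^{\theta_i}-1$. For a set $A$ with $|A|=aM$, define
$$\bar w_A=\frac{1-q}{q+(1-q)a}\cdot\frac1M\sum_{i\in A}w_i,\qquad u_i^A=\frac{w_i-\bar w_A}{1+w_i},$$
$$F_A=\prod_{i\in A}(1+w_i)^{n_i}\phi_{u_i^A}(\omega_i)\prod_{j\notin A}(1+\bar w_A)^{n_j},\qquad
H_A=\sum_{i\in A}\left[\lambda\varepsilon(a)w_i-\mu_i\beta(u_i^A)\right].$$
Note that $\bar w_A\le(1-q)\max_i w_i$. We only use weights for which this bound is below $\min_i w_i$.

The value $\bar w_A$ is chosen so that a routed particle contributes the mean factor $1+\bar w_A$. Thus rings outside $A$ preserve $F_A$ on average. A ring at an occupied site $i\in A$ multiplies the particle factors by $1-u_i^A$ on average. External arrivals make $F_A$ grow at relative rate $\lambda\varepsilon(a)\sum_{i\in A} w_i$. Consequently, if $W_i(t)$ counts the wasted rings at $i$, then
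$$G_A(t)=F_A(t)\,e^{-H_At}\prod_{i\in A}(1-u_i^A)^{W_i(t)}\tag{5}$$
is a martingale, and the generator $\mathcal L$ satisfies
$$\mathcal LF_A\le\Big(H_A+C\sum_{i\in A}1\{n_i=0\}\Big)F_A .\tag{6}$$
Integrability is automatic, since the total jump rate and the jumps of $\ln G_A$ are bounded. When all $\theta_i$ equal $\theta$, we write $H_A(\theta)=\sum_{i\in A}h(\varepsilon(a),\mu_i,\theta)$.

**Lemma 1.** *Let $\delta>0$. Suppose that $\theta_i\le\kappa_0+1$, that $\min w_i-(1-q)\max w_i\ge\delta$, and that $H_A\le-\delta|A|$ for all $A$. Then*
$$\mathbb E\exp\Big\{\sum_i\theta_in_i\Big\}\le e^{C_\delta M}.$$

*Proof.* Constants here may depend on $\delta$. Let $F$ be the function $F_A$ of the full set. Deleting one site from $A$ changes $\bar w_A$, and each remaining $u_j^A$, by $O(1/M)$. Hence, for $i\in A$ with $n_i=0$,
$$\ln F_A-\ln F_{A\setminus i}\le C+CN_{A^c}/M .$$
Also $\ln F-\ln F_A\ge cN_{A^c}-CM$. Eliminating $N_{A^c}$ gives, with $\gamma=C/M$,
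$$F_A^{1+\gamma}\le C\,F_{A\setminus i}\,F^{\gamma}\qquad\text{on }\{n_i=0\}.\tag{7}$$

Start from a fixed state, and let $\langle\cdot\rangle$ denote the expected time average over $[0,t]$. We have $F_A\ge1$ and $\langle\mathcal LF_A\rangle\ge-F_A(0)/t$. For large $t$, (6) therefore shows that each non-empty $A$ contains a site $i$ with
$$\langle F_A1\{n_i=0\}\rangle\ge c\langle F_A\rangle .$$
Put $d_A=\ln\langle F\rangle-\ln\langle F_A\rangle$. By (7) and Hölder's inequality, this site satisfies
$$d_{A\setminus i}\le(1+\gamma)(d_A+C).$$
Begin with the full set, where $d_A=0$, and delete such sites one at a time. Since $F_\emptyset=1$, we obtain $\ln\langle F\rangle\le CM(1+\gamma)^M\le CM$.

With $\theta_i\equiv\theta_0$, this proves that the irreducible chain is positive recurrent. The lemma then follows from Fatou's lemma as $t\to\infty$. ∎

For the lower bound, take a non-empty set $A$ and $\varepsilon\in[q,1]$. Let $X(t)$ be a Poisson process of rate $\lambda\varepsilon|A|$, minus the number of rings of the stationary clocks in $A$, each ring being counted independently with probability $\varepsilon$. Let $\kappa$ be the positive root of $\sum_{i\in A}h(\varepsilon,\mu_i,\theta)$.

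**Lemma 2.** *For every integer $k\ge1$ there is an integer $1\le\tau\le Ck$ with*
$$\Pr\{X(\tau)\ge k\}\ge k^{-1}e^{-\kappa k-C|A|}.$$

*Proof.* The process $\exp\{\theta X(t)-t\sum_{i\in A} h(\varepsilon,\mu_i,\theta)\}\prod_{i\in A}\phi_{\varepsilon u}(\omega_i)$ is a martingale. Take $\theta=\kappa$ and stop when $X$ first equals $k$. This gives
$$e^{-C|A|}\le e^{\kappa k}\Pr\Big\{\max_{s\le t}X(s)\ge k\Big\}+\mathbb E\big[e^{\kappa X(t)};X(t)<k\big].$$
By (3), the last term is at most $e^{\kappa k}\,\mathbb Ee^{\theta_0X(t)}\le e^{\kappa k+C|A|-\eta_0|A|t}$. For $t=C'k$ with $C'$ large, this is less than half the left side. After the hitting time, no clock in $A$ rings for one unit of time with probability at least $e^{-C|A|}$. Thus the sum of $\Pr\{X(\tau)\ge k\}$ over integers $\tau\le t+1$ is at least $e^{-\kappa k-C|A|}$. ∎

Let $\kappa_M$ be the smallest of the positive roots of the functions $H_A(\theta)$, $A\neq\emptyset$. Then
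$$Q(x)\ge x^{-1}e^{-\kappa_Mx-CM}\qquad\text{for integers }x\ge1.\tag{8}$$
To see this, take a minimizing set $A$ and serve particles in order of arrival. Sample each route in advance, up to its next visit to $A$ or its exit. Attach such a sample to each ring in $A$, whether it is used or not. The number of particles in $A$ or bound for $A$ increases through a Poisson stream of rate $\lambda\varepsilon(a)|A|$. It decreases only at rings in $A$ whose sample ends in an exit, an event of probability $\varepsilon(a)$. So $N(\tau)\ge X(\tau)$ with $\varepsilon=\varepsilon(a)$, and Lemma 2 applies.

## 4. Removing and Inserting a Jam

The errors $e^{CM}$ above are too large to detect a condensate. To reduce them, we examine the stationary process on $[-T,0]$, where $T=M^2$. Occupations without a time argument refer to time zero.

**A change of measure.** Take a set $B$ and equal weights $\theta\in[\theta_0,\kappa_0+1]$. Suppose that, for some $0<\eta\le1$,
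$$H_A(\theta)\le-\eta|A|\qquad\text{for all }A\subset B .\tag{9}$$
For $\tau\in\{1,\dots,T\}^B$, put $|\tau|=\sum_j\tau_j$, $A_k=\{j\in B:\tau_j\ge k\}$, and
$$L_\tau=\prod_{k=1}^T\frac{G_{A_k}(-k+1)}{G_{A_k}(-k)} .$$
Let $\Pr_\tau$ be the law with density $L_\tau$. It has the same distribution at time $-T$. The rate of each transition is multiplied by the factor by which that transition changes $G_{A_k}$.

Adding a site $j$ to $A$ raises $\ln F_A$ by at most $\theta n_j+C+CN/M$. Also $1-u_j^A\ge e^{-\theta}$. Let $K\ge1$, and suppose that $N\le KM$ at all integer times in $[-T,0]$. Telescoping the product then gives
$$\ln L_\tau\ge\theta N_B+\eta|\tau|-\theta\sum_{j\in B}\big(n_j(-\tau_j)+W_j(-\tau_j,0]\big)-CK|B| ,\tag{10}$$
where $W_j(s,t]$ counts the wasted rings in $(s,t]$.

Let $R_j$ be the number of rings at $j$ in $(-\tau_j,-\tau_j+1]$, and let $R=\sum_{j\in B}R_j$. If this interval contains a wasted ring at time $s$, then
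$$n_j(-\tau_j)+W_j(-\tau_j,s]\le R_j .\tag{11}$$
Ring intensities remain bounded under $\Pr_\tau$. Hence $\mathbb E_\tau e^{\vartheta R}\le e^{C|B|}$ for $0\le\vartheta\le2\kappa_0+2$.

**A good event.** Put $c_0=\eta_0/(2\theta_0)$, and measure the shortage of wasted rings at site $j$ by
$$\ell_j(t)=\max_{-T\le s\le t}\{c_0(t-s)-W_j(s,t]\}.\tag{12}$$
Let $\mathcal G_K$ be the event that $N(t)\le KM$ and $\sum_j\ell_j(t)\le KM$ for all integers $t\in[-T,0]$.

**Lemma 3.** *For $K\ge C$, we have $\Pr(\mathcal G_K^c)\le e^{-cKM}$.*

*Proof.* Let $\Omega$ be the event that $N\le K'M$ at all the integer times, where $K'\ge1$. Lemma 1 gives $\Pr(\Omega^c)\le(T+1)e^{CM-\theta_0K'M}$.

The maximum defining $\ell_j(0)$ is attained at a time $s_j$ which is either a wasted ring or $-T$. Apply (10) to the full set, with $\theta=\theta_0$, $\eta=\eta_0$ and $\tau_j=\lceil-s_j\rceil$. Use (11), the bound $N(-T)\le K'M$, and the inequality $W_j(s_j,0]\le c_0\tau_j-\ell_j(0)$. On $\Omega$, this gives
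$$\theta_0\sum_j\ell_j(0)\le\ln L_\tau-\tfrac12\eta_0|\tau|+\theta_0R+CK'M .$$
Exponentiate and sum over all values of $\tau$. It follows that $\mathbb E[e^{\theta_0\sum_j\ell_j(0)};\Omega]\le e^{CK'M}$.

Take $K'$ to be a small fixed multiple of $K$ and apply Markov's inequality. By stationarity, the same bound holds at earlier times, where the range in (12) is shorter. A union bound completes the proof. ∎

**Second-class particles.** Consider the particles that are outside $B$ at time $-T$, together with later external arrivals outside $B$. Call them *first class* until they leave $B^c$, and give them priority. They form an autonomous network, in which a jump to $B$ counts as an exit. Let $Y^B\le N_{B^c}$ be its population at time zero.

The other particles in $B^c$ are *second class*. They move at the *free rings*, those not used by the first class. The following estimate, proved in the Appendix, controls their number.

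**Lemma 4.** *For given $\vartheta,C_0>0$ there are $b,C>0$ with the following property. Consider $M'\in[M/2,M]$ sites, empty at time $-T$, with deterministic free rings. Suppose that the quantities (12), computed from the free rings, sum to at most $KM$ at every integer time, where $K\ge1$.*

*Particles are injected at uniformly chosen sites, with total intensity at most $C_0r$, where $1\le r\le bM$. At a free ring of an occupied site, one particle is removed with a fixed probability $q'\ge q$, and otherwise moves to a uniformly chosen site. All these choices are independent of the past. Then the population $V$ satisfies*
$$\Pr\{V(0)\ge v\}\le M^Ce^{CKr-\vartheta v}\qquad\text{for integers }1\le v\le M^2 .$$

Call a positive function $f$ *admissible* if $f(y)\le f(y+1)\le e^{\kappa_0+1}f(y)$ for all integers $y\ge0$. The next lemma replaces the product form.

**Lemma 5 (removal).** *There is $b>0$ such that, if $1\le|B|\le bM$, (9) holds and $f$ is admissible, then*
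$$\mathbb E\big[e^{\theta N_B}f(N_{B^c});\mathcal G_K\big]\le M^C\left(\frac{e^{CK}}\eta\right)^{|B|}\mathbb Ef(Y^B).$$

*Proof.* On $\mathcal G_K$, every site has a wasted ring in $(-T,0]$, because $c_0T>KM$. For $j\in B$, let $s_j$ be the last one, and put $\tau_j=\lceil-s_j\rceil$. By (10) and (11), the left side is at most
$$e^{CK|B|}\sum_\tau e^{-\eta|\tau|}\,\mathbb E_\tau\big[e^{\theta R}f(N_{B^c});\mathcal G_K\big].\tag{13}$$

Under $\Pr_\tau$, the clocks outside $B$ have their original law. A particle served outside $B$ still moves to each site of $B^c$ with probability $(1-q)/M$. The external rate at each such site becomes $q\lambda(1+\bar w_{A_k})$, where $\bar w_{A_k}\le C|B|/M$.

Declare the excess external arrivals to be second class. The first-class network then has exactly its original law. Generate its history first, and drive all remaining transitions by independent randomness.

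Given that history, second-class particles enter $B^c$ as excess arrivals or through rings in $B$. They land uniformly, with total intensity at most $C|B|$. Every wasted ring is free, so on $\mathcal G_K$ the history satisfies the hypothesis of Lemma 4. On that event we also have $V(0)\le M^2$.

Since $N_{B^c}=Y^B+V(0)$, admissibility gives $f(N_{B^c})\le f(Y^B)e^{(\kappa_0+1)V(0)}$. Apply Lemma 4 with $r=|B|$ and $\vartheta=2\kappa_0+2$. The exponential bound for $R$ also holds conditionally on the history. By the conditional Cauchy–Schwarz inequality, the expectation in (13) is at most $M^Ce^{CK|B|}\,\mathbb Ef(Y^B)$. Finally, $\sum_\tau e^{-\eta|\tau|}\le\eta^{-|B|}$. ∎

Write $Y=Y^{\{1\}}$. For the slowest site there is a converse.

**Lemma 6 (insertion).** *There is $c_K>0$ such that, for integers $0\le y\le x\le KM$,*
$$Q(x)\ge c_KM^{-1}e^{-\kappa_0(x-y)}\Pr\{Y\ge y\}.$$

*Proof.* We may assume that $k=x-y\ge1$. Use Lemma 2 with $A=\{1\}$ and $\varepsilon=1$. It provides $\tau\le Ck$ such that, with probability at least $ck^{-1}e^{-\kappa_0k}$, a Poisson variable $\Pi$ of mean $\lambda\tau$ exceeds the number of rings in time $\tau$ by at least $k$.

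The inequality $\Pr\{\Pi\ge l\}\le(e\lambda\tau/l)^l$ shows that $\tau\ge ck$. It also shows that imposing $\Pi\le C'k$, with $C'$ large, loses at most half of this probability.

Split $\Pi=\Pi_1+\Pi_2$ into independent Poisson variables of means $q\lambda\tau$ and $(1-q)\lambda\tau$. Put
$$p=\frac{1-q}{qM+1-q},\qquad d=\lceil(1-q)\lambda\tau/p\rceil\ge ckM .$$
For $l\le C'k$,
$$\binom dlp^l(1-p)^{d-l}\ge\frac{(dp)^l}{l!}\,e^{-dp-dp^2-l^2/d}\ge c_K\Pr\{\Pi_2=l\}.\tag{14}$$

Choose $\tau'=\tau+CK$ so that $q\lambda(M-1)\tau'\ge d+x$. Let $\mathcal E$ be the event that sites $2,\dots,M$ receive at least $d+x$ external arrivals in $(-\tau',0]$. Then $\Pr(\mathcal E)\ge c$. Both $\mathcal E$ and $\{Y\ge y\}$ are increasing in the external arrivals. Increasing events of a Poisson process are non-negatively correlated, by the Harris inequality [18]. Conditioning on the other randomness, we get
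$$\Pr\{\mathcal E,\ Y\ge y\}\ge c\Pr\{Y\ge y\}.$$

Fix a first-class history in this event. If $Y\ge x$, then $N\ge x$. Otherwise, at least $d$ particles have left the first-class network during $(-\tau',0]$. Each of them went to site 1 independently with probability $p$.

For any prescribed state, clock 1 stays in that state without ringing throughout $(-\tau',-\tau]$ with conditional probability at least $c_K$. The external arrivals at site 1 in $(-\tau,0]$ supply $\Pi_1$. Now $n_1$ is at least the number of arrivals in $(-\tau',0]$ minus the number of rings there. So (14) gives $n_1\ge k$ with conditional probability at least $c_Kk^{-1}e^{-\kappa_0k}$. Since $N\ge Y+n_1$, the lemma follows. ∎

For an integer $x\ge M$, we now take $K=Cx/M$ and write $\mathcal G=\mathcal G_K$. The constant is chosen so that $\Pr(\mathcal G^c)\le e^{-\kappa_0x-2M}$. Lemma 6 with $y=0$ gives
$$\Pr\{\mathcal G^c\mid N\ge x\}\le e^{-M}.\tag{15}$$

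For $B=\{1\}$, condition (9) holds with $\theta=\kappa_0-C/M$ and $\eta=1/M$, because $h(1,1,\cdot)$ has positive slope at $\kappa_0$. Since $n_1\le KM$ on $\mathcal G$, Lemma 5 yields
$$\mathbb E\big[e^{\kappa_0n_1}f(N-n_1);\mathcal G\big]\le M^C\,\mathbb Ef(Y)\tag{16}$$
for admissible $f$. Define $Z(x)=\mathbb Ee^{\kappa_0\min(Y,x)}$. Sum Lemma 6 over $y$, and apply (16) with $f(y)=e^{\kappa_0\min(y,x)}$. The result is
$$M^{-3}Z(x)\le e^{\kappa_0x}Q(x)\le\mathbb Ee^{\kappa_0\min(N,x)}\le M^CZ(x).\tag{17}$$

## 5. The Two Phases

**Phase 1: condensation ($\sigma>\sigma_c$).** We show that the sites other than the first cannot carry a large overload. The nearly slowest sites and the faster ones are treated separately.

Smoothness of $h$ gives, for $\kappa_0\le\theta\le\kappa_0+1$,
$$h(\varepsilon(a),\mu_i,\theta)\le C(\theta-\kappa_0)+Ca-c\,\xi_i .$$
Let $0<\Delta\le1$. Suppose that $\xi_i\ge\Delta/2$ on $B$ and that $|B|\le c_1\Delta M$, for a small constant $c_1$. Then (9) holds with $\theta=\kappa_0+c_1\Delta$ and $\eta=c_1\Delta$.

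On $\{N\ge x\}$ we have $N_B+\min(N_{B^c},x)\ge x$. Apply Lemma 5 with $f(y)=e^{\kappa_0\min(y,x)}$, and then use $Y^B\le N$ and (17). This gives
$$\Pr\{N_B\ge k,\ \mathcal G\mid N\ge x\}\le M^C\exp\Big\{C|B|\Big(\frac xM+\ln\frac1\Delta\Big)-c_1\Delta k\Big\}.\tag{18}$$
By (1), we may take $B=\{i\}$ and $\Delta=\xi_i$ for each $i\ge2$. A union bound and (15) then prove the assertion about these sites in part (a).

Next take $B=\{i:\Delta/2<\xi_i\le\Delta\}$, for $\Delta=\Delta_0,\Delta_0/2,\dots$, and put $k=x\Delta^{\chi/2}$. By (1), $|B|\le CM\Delta^{1+\chi}$. If $\Delta_0$ is a small constant, *independent of $x/M$*, the exponent in (18) is at most $-cx\Delta^{1+\chi/2}$. We also require that $\sum_\Delta\Delta^{\chi/2}\le1/4$.

There are $O(\ln M)$ non-empty sets of this kind, and each has $\Delta\ge cM^{-1/(1+\chi)}$. Consequently, given $N\ge x$, the sites with $0<\xi_i\le\Delta_0$ hold at most $x/4$ particles, except with probability $\exp\{-cM^{\chi/(2+2\chi)}\}$.

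It remains to treat $B_0=\{i:\xi_i>\Delta_0\}$, and here the value of $\sigma_c$ enters. Let $H'_A$ denote $H_A$ with $\sigma$ replaced by $\sigma_c$. Then
$$\max_{A\neq\emptyset}H'_A(\kappa_0)/|A|\le o(1).$$
Indeed, for $|A|\ge a_0M$ this follows from (2) and (4). For smaller sets the ratio is at most $Ca_0$, and $a_0>0$ is arbitrary. Convexity and (3) now give $H'_A(\kappa_0-\zeta)\le-c\zeta|A|$ for each small fixed $\zeta>0$ and large $M$.

Choose the weights $\theta_i=\kappa_0-\zeta+8\zeta\,1\{i\in B_0\}$. Restoring $\sigma$ lowers $H'_A$ by at least $c(\sigma-\sigma_c)\Delta_0|A\cap B_0|$. Raising the weights on $B_0$ increases it by at most $C\zeta|A\cap B_0|$. Lemma 1 therefore applies when $\zeta$ is small, and gives
$$\Pr\{N\ge x,\ N_{B_0}\ge x/4\}\le e^{CM-\kappa_0x-\zeta x}.$$
By (17), this is at most $e^{-M}Q(x)$ once $x\ge U_0M$, for a constant $U_0\ge1$.

Fix $U\ge U_*=U_0+1$. Put $x=\lceil UM\rceil$, $x_0=\lceil U_0M\rceil$ and $\delta=\chi/(3+3\chi)$. The two estimates together show that, uniformly for $x_0\le y\le x$,
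$$\Pr\{Y\ge y\}\le\Pr\{N-n_1\ge y\}\le e^{-M^\delta}Q(y).$$
By (17) and the monotonicity of $Z$,
$$\sum_{y=x_0}^xe^{\kappa_0y}\Pr\{Y\ge y\}\le M^Ce^{-M^\delta}Z(x).\tag{19}$$
Hence $Z(x_0)\le Z(x)\le2Z(x_0)$. Substituting this into (17) proves the formula for $J_M$.

Finally, let $d=\lceil M^\delta\rceil$ and use (16) with the admissible function
$$f(y)=\exp\{\kappa_0\min(y,x)-(x_0+d-y)^+\}.$$
By (19), $\mathbb Ef(Y)\le M^Ce^{-M^\delta}Z(x)$. On the event $\{N\ge x,\ N-n_1\ge x_0+d\}$, the integrand in (16) is at least $e^{\kappa_0x}$. By (15) and (17), this event has probability $o(Q(x))$. Since $x_0+d\le U_*M$, part (a) is proved. ∎

**Phase 2: no condensation ($\sigma<\sigma_c$).** We show that, at high density, one more particle costs strictly less than $\kappa_0$.

By (2) and (4), there is $a>0$ such that the set $A$ of the first $\lceil aM\rceil$ sites has $\lim H_A(\kappa_0)/|A|>0$. Hence $2\theta_0\le\kappa_M\le\kappa_1$ for a constant $\kappa_1<\kappa_0$ and all large $M$. Convexity, (3) and Lemma 1 give
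$$\mathbb Ee^{(\kappa_M-\eta)N}\le e^{C_\eta M}\qquad(0<\eta\le\theta_0).\tag{20}$$
Fix $\kappa_1<\kappa'<\kappa_2<\kappa_0$.

Let $t_j\le T$ be the length of the longest interval ending at zero on which site $j$ is occupied, and let $S=\sum_jt_j$. Let $\nu$ count the external arrivals at $j$ in $(-t_j,0]$, summed over $j$. Adding an arrival in one of these intervals raises both $N$ and $\nu$ by one. It changes no departure and no $t_j$.

For a Poisson process $\mathcal P$ with intensity measure $\alpha$, the Mecke formula [18] states that
$$\mathbb E\sum_{z\in\mathcal P}\psi(\mathcal P,z)=\mathbb E\int\psi(\mathcal P\cup\{z\},z)\,\alpha(dz)\qquad(\psi\ge0).$$
Apply it to the external arrivals. Take $\psi=1\{N\ge y+1\}/\nu$ for arrivals counted by $\nu$, and $\psi=0$ for the others. We obtain
$$\frac{Q(y+1)}{Q(y)}\ge\mathbb E\left[\frac{q\lambda S}{\nu+1}\ \Big|\ N\ge y\right].\tag{21}$$

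We first bound $S$ from below. For an integer vector $\tau\in\{0,\dots,T\}^M$, consider all arrivals, internal or external, at $j$ in $(-\tau_j,0]$. The arrival intensity at each site is bounded, so their total number exceeds $y-1$ with probability at most $e^{C|\tau|-(\kappa_0+1)y}$. When $S<T$ and $\tau_j=\lceil t_j\rceil$, this number is at least $N$. There are at most $2^{L+M}$ vectors with $|\tau|\le L$. Thus, for a small constant $c_2$,
$$\Pr\{N\ge y,\ S\le c_2y\}\le e^{CM-(\kappa_0+1/2)y}.\tag{22}$$

To bound $\nu$, let $\nu_\tau$ count only the external arrivals in these deterministic intervals. Tilting by $e^{\zeta\nu_\tau}$ adds an independent Poisson set of arrivals, with mean size $q\lambda|\tau|(e^\zeta-1)$. Each of them raises $N$ by at most one. Including the normalization of the tilt, we get
$$\mathbb Ee^{\theta N+\zeta\nu_\tau}\le\exp\{q\lambda|\tau|(e^\zeta-1)e^\theta\}\,\mathbb Ee^{\theta N}.$$
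Choose $\zeta>0$ with $(e^\zeta-1)e^{\kappa_1}<\zeta e^{\kappa'}$. Summing over the possible values of $\tau_j=\lceil t_j\rceil$ gives, for $0\le\theta\le\kappa_1$,
$$\mathbb E\exp\{\theta N+\zeta(\nu-q\lambda e^{\kappa'}S)\}\le e^{CM}\,\mathbb Ee^{\theta N}.$$
For small $\rho>0$, take $\theta=\kappa_M-\zeta\rho/2$. Then (8) and (20) yield
$$\Pr\{\nu>q\lambda e^{\kappa'}S+\rho y\mid N\ge y\}\le e^{C_\rho M-\zeta\rho y/2}.\tag{23}$$

Choose $\rho$ so that $e^{\kappa'}+2\rho/(q\lambda c_2)<e^{\kappa_2}$. For $y\ge U_1M$, with $U_1$ a large constant, the events in (22) and (23) have conditional probability at most $e^{-M}$. Hence (21) gives
$$Q(y+1)\ge e^{-\kappa_2}Q(y),\tag{24}$$
uniformly for $y/M$ in bounded subsets of $[U_1,\infty)$. This proves the assertion about $J_M$.

Let $x=\lceil UM\rceil$. By (24), $e^{\kappa_2y}Q(y)\le e^{\kappa_2x}Q(x)$ for $U_1M\le y\le x$. By (8), $e^{\kappa_2x}Q(x)\ge e^{(\kappa_2-\kappa_1)x-CM}$. So the same inequality holds for $y<U_1M$, provided that $U\ge U_*$ with $U_*$ large. Therefore
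$$\mathbb Ee^{\kappa_2\min(N,x)}\le(x+1)e^{\kappa_2x}Q(x).$$

Take $\theta=(\kappa_2+\kappa_0)/2$. Since $h(1,1,\theta)<0$, condition (9) holds with a constant $\eta$ whenever $|B|\le b_1M$, for a small constant $b_1$. Lemma 5 with $f(y)=e^{\kappa_2\min(y,x)}$ now gives
$$\Pr\{N_B\ge k,\ \mathcal G\mid N\ge x\}\le M^Ce^{CU|B|-ck}.$$
There are at most $(eM/r)^r$ sets of size $r$, and $r\ln(eM/r)\ge\ln M$. A union bound with $k=C'r\,[U+\ln(M/r)]$ thus handles all sets of size at most $b_1M$. For larger sets the required bound follows from $N\le KM\le CUM$ on $\mathcal G$. Together with (15), this proves part (b). ∎

## 6. Applications

By (2), $\sigma_c=0$ whenever $m$ is non-increasing, and $\sigma_c>0$ whenever $m$ is strictly increasing. These properties are easy to check in the usual service models. For Poisson clocks, $m\equiv1$ and $\kappa_0=\ln(1/\lambda)$, which recovers the condensed phase of [1].

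Consider first links whose transmission rate fluctuates, as in a fading channel. Such a link is modeled by a Poisson clock whose intensity $r(\omega_t)$ is driven by a finite Markov chain. Then
$$-\beta(u)=\lim_{t\to\infty}\frac1t\ln\mathbb E\exp\Big\{-u\int_0^tr(\omega_s)\,ds\Big\}.$$
Hölder's inequality makes $\beta$ concave, so $m$ is non-increasing. At high density, the overload condenses at the slowest link for every $\sigma>0$.

Next consider renewal clocks whose phase-type intervals have survival function $\bar F$ and hazard rate $r$. Here $\beta=\beta(u)$ solves $(1-u)\int_0^\infty e^{\beta t}r(t)\bar F(t)\,dt=1$. Integration by parts gives
$$m(u)=\frac{\int_0^\infty r(t)\,e^{\beta t}\bar F(t)\,dt}{\int_0^\infty e^{\beta t}\bar F(t)\,dt}.$$
The derivative of this ratio in $\beta$ is the covariance of $t$ and $r(t)$ under the density proportional to $e^{\beta t}\bar F(t)$. A non-increasing hazard rate, as for a mixture of exponentials, therefore gives $\sigma_c=0$. A non-decreasing, non-constant hazard rate gives $\sigma_c>0$. Exponential service lies on the boundary between these two classes.

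For an explicit example, let each interval consist of two exponential stages of equal mean. Then $m(u)=2/(1+\sqrt{1-u})$. Take one slow server and make all the others identical, so that $\xi_i=1$ for $i\ge2$. For $\lambda=1/3$ and $q=12/25$, we find $u_0=3/4$ and
$$\sigma_c=\frac{m(u_0)}{m(qu_0)}-1=\frac15 .$$
If the other servers are more than 20% faster, a large overload sits at the slow server, apart from at most $U_*M$ customers. If they are less than 20% faster, the slow server holds only $O(\ln M)$ customers, although it has the strictly highest utilization.

## Appendix

We prove Lemma 4. The idea is that a large population forces many particles to wait for a long time, which requires an unlikely sequence of destinations. Constants may depend on $\vartheta$ and $C_0$, but not on $K$, $r$ or $v$.

Call an injection, or a move to a site, a *landing*. In order of use, the landing sites form an i.i.d. uniform sequence. The removal decisions form an i.i.d. sequence of coins. Extend both sequences independently beyond the part that is used. Let $I(s,t]$ count injections and $\Phi(s,t]$ count landings.

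For suitable $C_1$ and $C_2$, the following two properties hold except with probability $M^Ce^{-\vartheta v}$.

1. For all $s<t$, $I(s,t]\le v/4+C_1r(t-s)$.
2. For every $k$, each block of $k$ consecutive coins that begins among the first $M^4$ contains at least $qk/2-C_2v$ removals.

For the first, apply the maximal inequality to the supermartingale $\exp\{4\vartheta I-C_0r(e^{4\vartheta}-1)t\}$, restarted at each injection. The expected number of injections is $O(M^3)$. For the second, use the supermartingale $\exp\{c(qk/2-\text{removals})\}$, with $c$ small, from each starting index.

Assume both properties. There are $O(M^3)$ injections, so at most $O(M^3)$ coins and landing sites are used. Suppose that $V$ first reaches $v$ at time $t_0$. For $s<t\le t_0$, there are at most $v+I(s,t]$ removals in $(s,t]$. Consequently,
$$\Phi(s,t]\le C_3\,[v+r(t-s)].\tag{25}$$

Put $D=v/(4C_1r)$. At most $v/2$ particles were injected in $(t_0-D,t_0]$. So $t_0-D\ge-T$, and at least $v/2$ particles were present throughout this interval. By (25), the interval contains at most $C_4v$ landings.

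Divide it into $g=\lceil4C_4\rceil$ parts of length $L=D/g$. At most $v/4$ particles can move in every part. Hence there is a part $(t-L,t]$ in which at least $v/(4g)$ particles do not move.

Let $j$ be a site holding one of these particles, and let $s_j\le t-L$ be the start of its current period of occupation. Let $k$ be the total number of landings, at all sites, in $[s_j,t]$. Since $v=4C_1rgL$, (25) gives $k\le C_5r(t-s_j)$.

Every free ring at $j$ in $(s_j,t]$ was used. By (12), their number is at least $(\alpha k-\bar\ell_j)^+$, where
$$\alpha=\frac{c_0}{C_5r},\qquad \bar\ell_j=\ell_j(\lfloor t\rfloor)+c_0\ge\ell_j(t).$$
Let $P_j(k)$ be the number of occurrences of $j$ among the last $k$ landing sites up to time $t$. We have shown that
$$\sum_j\Xi_j\ge\frac v{4g},\qquad \Xi_j=\max_{k\ge0}\big[P_j(k)-(\alpha k-\bar\ell_j)^+\big].\tag{26}$$

There are $O(M^5)$ choices for $\lfloor t\rfloor$ and the index of the last landing. Fix one of them. The $\bar\ell_j$ are then deterministic, with sum at most $CKM$. The landing sites, read backwards from the fixed index, are i.i.d. We extend them to an infinite sequence, which can only increase the $\Xi_j$.

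The indicators of independent multinomial trials are negatively associated [19]. In particular, for non-negative increasing functions of disjoint groups of these indicators, the mean of the product is at most the product of the means. With $\varphi=4g\vartheta$, it follows that
$$\mathbb Ee^{\varphi\sum_j\Xi_j}\le\prod_j\mathbb Ee^{\varphi\Xi_j}.$$

Put $k_j=\lceil\bar\ell_j/\alpha\rceil$. Then
$$\Xi_j\le P_j(k_j)+\max_{k\ge0}\,[P'_j(k)-\alpha k],$$
where $P'_j$ counts occurrences after the first $k_j$ trials and is independent of $P_j(k_j)$. The first term has exponential moment at most $\exp\{k_je^\varphi/M'\}$. The maximum is attained at zero or at an occurrence of $j$, so its exponential moment is at most
$$1+\frac{e^\varphi}{M'}\sum_{k\ge1}\exp\Big\{k\Big(\frac{e^\varphi}{M'}-\varphi\alpha\Big)\Big\}\le1+\frac{Cr}M .$$
Here $b$ is chosen so small that $e^\varphi/M'\le\varphi\alpha/2$ whenever $r\le bM$.

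Since $\sum_jk_j\le CKMr$, we conclude that $\mathbb Ee^{\varphi\sum_j\Xi_j}\le e^{CKr}$. Thus (26) has probability at most $e^{CKr-\vartheta v}$ for each of the $O(M^5)$ choices. This proves Lemma 4. ∎
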